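# Embed and Project, Revisited: A Short Proof from Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the accuracy guarantee of PAWS, the hashing-based algorithm of Ermon, Gomes, Sabharwal and Selman for sampling from a weighted discrete set. We give a short, self-contained proof of this guarantee, for the same algorithm and with constants at least as good. The proof uses Markov's inequality once and Chebyshev's inequality once. It needs no three-wise independence, conditional variances or intermediate distributions. In a separate appendix we show that the accuracy guarantee, previously proved only when a preliminary estimate is correct, also holds without that condition.

## 1 Introduction

Random hashing turns a search procedure into a sampler. One adds random constraints until few solutions remain, lists them, and picks one. Uniform generation with an NP-oracle was studied by Jerrum et al. [2] and Bellare et al. [3], and parity constraints made it practical [4, 5]. Ermon et al. [1] extended the approach to weighted distributions with the algorithm PAWS. Their main theorem states that, outside a set of small mass, PAWS outputs every configuration with the right probability up to a constant factor.

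Their proof passes through two auxiliary distributions and bounds the number of constraints by two separate Chebyshev–Chernoff arguments. It then uses three-wise independence to control the variance of the number of surviving solutions, given that one particular solution survives. We know of no other proof of the theorem. Ding et al. [8] summarize the construction and refer to [1] for the general case. The later samplers of [6, 7] are different algorithms, and they also use three-wise independent hashing.

We show that much of this analysis can be removed. The main observation is that the conditional variance gains nothing: *the conditional mean already gives a better constant, for every choice of parameters*. In addition, the output can be compared directly with the target distribution and normalized only once. Finally, one quadratic identity gives both bounds on the number of constraints.

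The tools are not new. The conditional Markov bound appears in the analysis of UniWit by Chakraborty et al. [5], where it yields a one-sided guarantee for uniform sampling. It is also the usual way to prove the isolation lemma of Valiant and Vazirani [9]. Our bound on a majority vote is the textbook amplification argument [10]. The count of embedded copies, and the plan of following Chebyshev's inequality with a vote, come from [1]. We prove each of these steps where it is used.

## 2 Setup and Problem Definition

Let $w:\{0,1\}^n\to[0,\infty)$ be a nonzero weight function, with $Z=\sum_x w(x)$ and $M=\max_x w(x)$. The target distribution is $p(x)=w(x)/Z$. Fix $\epsilon,\delta\in(0,1)$ and integers $b\ge1$ and $P\ge2$. As in [1], set

$$r=\frac{2^b}{2^b-1},\qquad \ell=\left\lceil\log_r\frac{2^n}{\epsilon}\right\rceil,\qquad \rho=\frac{r^2}{1-\epsilon},\qquad \gamma=\log_2\frac{P+2\sqrt{P+1}+2}{P}.$$

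Fix an integer $\alpha>\gamma$, and let

$$c=c(\alpha,P)=1-\frac{2^{\gamma-\alpha}}{\left(1-\frac1P-2^{\gamma-\alpha}\right)^2},\qquad \kappa=\frac1c .$$

We assume $c>0$, since otherwise $\kappa$ is not an approximation factor.

**Definition 1.** The *tail* is $\mathcal B_\ell=\{x: w(x)\le M/r^\ell\}$. The *embedding* $\mathcal S$ consists of all tuples $(x,y_1,\dots,y_{\ell-1})$ with $x\notin\mathcal B_\ell$ and $y_j\in\{0,1\}^b$, such that $y_j\neq0$ whenever $w(x)\le M/r^j$. Thus $\mathcal S\subseteq\{0,1\}^{n'}$, where $n'=n+b(\ell-1)$. We write $N=|\mathcal S|$.

**Definition 2.** A *cell of level $j$* is the random set $\{\sigma\in\mathcal S:h(\sigma)=0\}$, where $h(\sigma)=A\sigma+a \bmod 2$, and $A\in\{0,1\}^{j\times n'}$ and $a\in\{0,1\}^j$ are uniform and independent.

For $\sigma\ne\sigma'$, the difference $h(\sigma)-h(\sigma')=A(\sigma-\sigma')$ is uniform, and $h(\sigma)$ is uniform given $A$. So the elements of $\mathcal S$ fall in the cell pairwise independently, each with probability $2^{-j}$. This is the only property of $h$ that we use. It implies that the size of the cell has mean

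$$m_j=N2^{-j}$$

and variance at most $m_j$.

---

**Algorithm 1** PAWS [1]. All cells are drawn independently.

1. (COMPUTEK) Let $T=24\lceil\ln(n'/\delta)\rceil$. For $j=0,\dots,n'-1$, draw $T$ cells of level $j$. Let $k$ be the first level at which at least half of the cells have fewer than $P$ elements. If there is no such level, let $k=n'$.
2. Draw a cell of level $k+\alpha$. Fail if it has $P$ or more elements.
3. List the cell and draw an index uniformly from $\{1,\dots,P-1\}$. If the list has an element $(x,y)$ at that index, *select* it and output $x$. Otherwise fail.

---

The printed pseudocode of [1] starts the index in Step 3 at $0$. We follow the analysis in [1], which gives each listed element probability $1/(P-1)$. Any other common probability gives the same output distribution upon success.

## 3 Analysis of Embed, Project, and Search

The proof has three steps. Section 3.1 counts the copies of each configuration in $\mathcal S$. Section 3.2 locates the level $k$. Section 3.3 shows that all copies are selected with nearly equal probability. Section 3.4 combines the three.

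### 3.1 Embed: Counting Copies

Let $F(x)$ be the number of $y$ with $(x,y)\in\mathcal S$.

**Lemma 1.** *We have $p(\mathcal B_\ell)\le\epsilon$. There is a constant $C>0$ such that $Cp(x)\le F(x)\le rCp(x)$ for all $x\notin\mathcal B_\ell$.*

*Proof.* The tail has total weight at most $2^nM/r^\ell\le\epsilon M\le\epsilon Z$. For $x\notin\mathcal B_\ell$, choose $0\le j<\ell$ with $r^{-j-1}<w(x)/M\le r^{-j}$. Exactly $j$ blocks of $y$ must be nonzero, and a fraction $1/r$ of the values of a block are nonzero. Hence $F(x)=2^{b(\ell-1)}r^{-j}$, and we can take $C=2^{b(\ell-1)}Z/M$. $\square$

### 3.2 Project: Choosing the Level

Define

$$L=P2^{-\gamma}=(\sqrt{P+1}-1)^2,\qquad U=P2^{\gamma}=(\sqrt{P+1}+1)^2 .$$

Since $LU=P^2$ and $L+U=2P+4$,

$$(m-P)^2-4m=(m-L)(m-U). \tag{1}$$

Call $k$ *good* if $\min\{N,L/2\}\le m_k<U$.

**Lemma 2.** *The level $k$ is good except with probability at most $n'(3/4)^{T/2}\le\delta$.*

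*Proof.* Consider a level with mean $m\ne P$. A cell of size $X$ *misleads* if $X<P<m$ or $m<P\le X$. By Chebyshev's inequality, this has probability at most $v=m/(m-P)^2$. The level *errs* if at least half of its $T$ cells mislead. If $v\le1/2$, each of the at most $2^T$ ways for this to happen has probability at most $(v(1-v))^{T/2}$. Therefore

$$\mathbb P[\text{the level errs}]\le\big(4v(1-v)\big)^{T/2}. \tag{2}$$

By (1), $v\le1/4$ whenever $m\notin(L,U)$. So, except with probability $n'(3/4)^{T/2}\le n'e^{-T/24}\le\delta$, no such level errs.

In that case Step 1 stops only at a mean below $U$ (note that $m_{n'}\le1$), and it moves on only from means above $L$. Thus $m_k<U$, and either $m_k=m_0=N$ or $m_k=m_{k-1}/2>L/2$. $\square$

### 3.3 Search: Selecting an Element

**Lemma 3.** *Fix any $k$, and let $\lambda=2^{-\alpha}m_k/(P-1)$. For every $\sigma\in\mathcal S$, the probability $q(\sigma)$ that $\sigma$ is selected satisfies*

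$$\lambda-\lambda^2\le Nq(\sigma)\le\lambda .$$

*Proof.* The element $\sigma$ lies in the cell of Step 2 with probability $2^{-k-\alpha}$. Condition on this, and let $Y$ count the other elements of the cell. Step 2 passes exactly when $Y<P-1$, and Step 3 then selects $\sigma$ with probability $1/(P-1)$. Hence $Nq(\sigma)=\lambda\,\mathbb P[Y<P-1]$. By pairwise independence, $\mathbb E[Y]\le N2^{-k-\alpha}=(P-1)\lambda$. Markov's inequality gives $\mathbb P[Y\ge P-1]\le\lambda$. $\square$

### 3.4 Main Results: The Accuracy Guarantee

**Theorem 1** (Theorem 1 of [1]). *The tail satisfies $p(\mathcal B_\ell)\le\epsilon$, and PAWS outputs only elements outside it. With probability at least $1-\delta$, COMPUTEK returns a level $k$ for which the following hold.*

*(a) Upon success, each $x\notin\mathcal B_\ell$ is output with a probability $p'_s(x)$ satisfying*

$$\frac{p(x)}{\rho\kappa}\le p'_s(x)\le\rho\kappa\,p(x).$$

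*(b) If $N\ge P2^{-\gamma-1}$, PAWS succeeds with probability at least $c\,2^{-(\gamma+\alpha+1)}\frac{P}{P-1}$.*

*In case (b), the overall success probability is therefore at least $(1-\delta)\,c\,2^{-(\gamma+\alpha+1)}\frac{P}{P-1}$.*

The condition on $N$ is implicit in [1], and the success bound is false without it (Remark 1).

*Proof.* The claims about the tail follow from Lemma 1 and Definition 1. By Lemma 2, it suffices to prove (a) and (b) for a good $k$.

Put $t=2^{\gamma-\alpha}$ and $\beta=1-1/P$. Since $0<t<1\le2\beta$, we have $(\beta-t)^2\le\beta^2\le\beta$. Thus

$$\lambda\le\frac{2^{-\alpha}U}{P-1}=\frac t\beta\le\frac{t}{(\beta-t)^2}=1-c, \tag{3}$$

and Lemma 3 gives

$$c\lambda\le Nq(\sigma)\le\lambda\qquad\text{for all }\sigma\in\mathcal S. \tag{4}$$

Summing over $\sigma$ shows that the success probability $Q$ is at least $c\lambda$. If $N\ge L/2$, then $m_k\ge L/2=P2^{-\gamma-1}$, which proves (b).

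Let $q(x)$ be the probability of outputting $x\notin\mathcal B_\ell$, and put $D=C\lambda/N$. Sum (4) over the copies of $x$ using Lemma 1, and then sum over $x\notin\mathcal B_\ell$:

$$cD\,p(x)\le q(x)\le rD\,p(x),\qquad c(1-\epsilon)D\le Q\le rD .$$

Since $p'_s(x)=q(x)/Q$,

$$\frac cr\,p(x)\le p'_s(x)\le\frac{r}{c(1-\epsilon)}\,p(x).$$

This proves (a), because $r\le r/(1-\epsilon)\le\rho$. $\square$

**Remark 1.** Lemma 3 of [1] asserts that $k\le\log_2(N/P)+1+\gamma$ with high probability. As $k\ge0$, this presupposes exactly the condition in (b). To see that a condition is needed, take $\alpha=2$ and let $P\to\infty$ with $\mathcal S$ fixed. The success probability is at most $N/(P-1)$, which tends to $0$, whereas the bound in (b) tends to $5/72$. The condition holds whenever $P\le2^{n+1}$, since a configuration of weight $M$ already has $2^{b(\ell-1)}\ge2^n$ copies.

**Remark 2.** The proof gives better constants than those stated. We may replace $\rho$ by $r/(1-\epsilon)$. We may also replace $c$ by $c_0=1-2^{\gamma-\alpha}P/(P-1)\ge c$ whenever $c_0>0$. For example, $P=4$ and $\alpha=3$ give $c<0$ but $c_0>0.56$.

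Part (a) is conditional on the outcome of COMPUTEK. This is the sense in which [1] proves its theorem (see Lemma 4 there), and Chakraborty et al. [6] point to it as a limitation of PAWS. The wording of the theorem in [1] can also be read as conditioning on success alone. That statement is true as well.

**Theorem 2.** *The bounds of Theorem 1(a) also hold when $p'_s$ is the output distribution of a complete run of PAWS, conditioned only on success.*

The proof is in the Appendix. Theorem 1 does not depend on it.

## 4 Comparison with the Original Proof

The table compares the two proofs of Theorem 1, counting the supplementary material of [1].

| | Proof in [1] | Section 3 |
|---|---|---|
| Independence of the hash family | three-wise | pairwise |
| Conditional moments of the cell size | mean and variance | mean |
| Auxiliary distributions | two ($p'$ and $p''$) | none |
| Normalization arguments | two | one |
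| Locating $k$ | two Chebyshev and two Chernoff bounds | one Chebyshev bound and the count (2) |
| Bounding overflow of the last cell | conditional Chebyshev bound | Markov bound |
| Accuracy factor obtained | $r^2/((1-\epsilon)c)$ | $r/((1-\epsilon)c_0)$ |

The first row widens the scope of the theorem. The guarantee now holds for every pairwise independent family. This includes the convolution family used in [5], which needs $O(n'+j)$ random bits for a cell of level $j$, compared with $j(n'+1)$ for Definition 2.

## 5 Conclusions

We proved the guarantee of PAWS from a count of copies, a majority vote and a first-moment bound. Inequality (3) shows that the first-moment bound loses nothing against the original constant, so three-wise independence is unnecessary. With one further estimate, the same accuracy holds for a complete run of the algorithm.

## A Appendix: Proof of Theorem 2

Let $\mu=m_k$, which is now random. It suffices to show that

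$$\mathbb E[\mu(U-\mu)]\ge0. \tag{5}$$

Indeed, $\lambda=2^{-\alpha}\mu/(P-1)$, and $2^{-\alpha}U/(P-1)\le1-c$ by (3). So (5) gives $\mathbb E[\lambda^2]\le(1-c)\,\mathbb E[\lambda]$. Averaging Lemma 3 over $k$ then yields (4) for the complete run, with $\mathbb E[\lambda]$ in place of $\lambda$. Part (a) was derived from (4) and Lemma 1 alone.

If $N\le U$, then $\mu\le U$ always and (5) is immediate. Suppose $N>U$. Since $U>7$, we have $n'\ge3$ and hence $T\ge48$. Using $n'\le e^{T/24}$, the failure bound of Lemma 2 satisfies

$$\eta:=n'(3/4)^{T/2}\le\big(e\,(3/4)^{12}\big)^{T/24}<0.01 .$$

We compare the negative and positive contributions to (5). We use the identity $U-P=2\sqrt U$, and the fact that Step 1 can stop at a level of mean $m>P$ only if that level errs.

*Negative contribution.* Consider a level of mean $m>U$, so that $v=m/(m-P)^2\le1/4$. By (2), Step 1 stops there with probability at most $(4v)^2(3/4)^{T/2-2}$. Moreover,

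$$m(m-U)\,v^2\le\Big(\frac m{m-P}\Big)^3\le\Big(\frac U{U-P}\Big)^3=\frac{U^{3/2}}8 .$$

There are at most $n'$ such levels, so

$$\mathbb E\big[\mu(\mu-U)\,\mathbf 1_{\mu>U}\big]\le\tfrac{32}{9}\,\eta\,U^{3/2}<0.04\,U^{3/2}.$$

*Positive contribution.* Let $d=\sqrt U/11$. With $s=\sqrt{P+1}$, the ratio $L/\sqrt U=(s-1)^2/(s+1)$ increases with $s$ and exceeds $2/11$ at $s=\sqrt3$. Hence $L/2>d$, and every good $k$ has $d\le\mu<U$.

Since $U-d>U/2$, at most one level has its mean $m$ in $(U-d,U)$. For that level $m-P>\frac{21}{11}\sqrt U$, so $v<1/3$. By (2), Step 1 stops there with probability at most $(8/9)^{24}<0.06$.

Therefore $d\le\mu\le U-d$ with probability at least $1-0.01-0.06>0.9$. On this event both $\mu$ and $U-\mu$ are at least $d$, and one of them is at least $U/2$. Thus

$$\mathbb E\big[\mu(U-\mu)\,\mathbf 1_{\mu\le U}\big]\ge0.9\cdot\frac{dU}{2}=\frac{0.9}{22}\,U^{3/2}>0.04\,U^{3/2}.$$

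The positive contribution exceeds the negative one, which proves (5). $\square$
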